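\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\cP{\mathcal{P}}
\def\cZ{\mathcal{Z}}
\def\cC{\mathcal{C}}
\def\cB{\mathcal{B}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\allowdisplaybreaks

\title[Recovering a measure from Cartan barycenters]
{Recovering a measure from the Cartan barycenters of its geometric mean flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

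\begin{abstract}
Hiai and Lim computed the initial velocity of the Cartan barycentric trajectory
$t\mapsto G(X\#_t\mu)$ of a probability measure $\mu$ on the complex positive
definite matrices. We ask how much of $\mu$ can be recovered when $X$ varies.
For measures with finite first moment, we characterize in terms of Cholesky pivots
the pairs having the same initial velocities. In particular, a finitely supported
measure can share them with a smooth density. After one application of the flow,
however, the velocities determine $\mu$ up to an unavoidable scalar ambiguity.
For compactly supported measures the trajectories alone determine $\mu$ in the same
sense, provided that the matrices are $2\times2$ or $\mu$ is discrete.
\end{abstract}

\medskip
\noindent\textit{2020 Mathematics Subject Classification}. 47A64, 15B48, 43A90, 44A12

\noindent\textit{Key words and phrases.} Positive definite matrix, Cartan barycenter,
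Geometric mean flow, Karcher equation, Cholesky pivot, Gelfand--Naimark formula

\section{Introduction and main theorems}

Let $m\ge2$, and let $\bP_m$ be the cone of $m\times m$ complex positive definite
matrices. With the distance $d(A,B)=\|\log A^{-1/2}BA^{-1/2}\|_2$ it is a
Cartan--Hadamard manifold, whose geodesics are the weighted geometric means
$A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$. Congruences $A\mapsto g^*Ag$,
$g\in GL_m(\bC)$, are isometries. We write $\cP^1(\bP_m)$ for the Borel probability
measures with finite first moment. For $\mu\in\cP^1(\bP_m)$ put
\begin{align*}
\psi_\mu(X)&:=\int\bigl[d^2(X,A)-d^2(I,A)\bigr]\,d\mu(A),\\
V_\mu(X)&:=X^{1/2}\biggl(\int\log X^{-1/2}AX^{-1/2}\,d\mu(A)\biggr)X^{1/2}.
\end{align*}
The Riemannian gradient of $\psi_\mu$ is $-2V_\mu$. The \emph{Cartan barycenter}
$G(\mu)$ is the unique minimizer of $\psi_\mu$, and also the unique solution of the
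\emph{Karcher equation} $V_\mu(X)=0$; see \cite{St,HL1}.

The \emph{geometric mean flow} $X\#_t\mu$ is the push-forward of $\mu$ by
$A\mapsto X\#_tA$. Hiai and Lim \cite[Theorem 1.2]{HL2} proved that its barycentric
trajectory $\beta_X^\mu(t):=G(X\#_t\mu)$ is differentiable at $t=0$, with
\begin{equation}\label{velocity}
(\beta_X^\mu)'(0)=V_\mu(X).
\end{equation}
The same vector field generates the nonlinear semigroup of Lim and P\'alfia \cite{LP},
whose resolvent is
$J_\lambda^\mu(X):=G\bigl(\frac{\lambda}{\lambda+1}\mu+\frac1{\lambda+1}\delta_X\bigr)$.

These works start from $\mu$ and study the resulting curves. We consider the inverse
question. \emph{Do the velocities \eqref{velocity}, for all $X$, determine $\mu$? If they
do not, what do they retain, and can the flows recover the rest?} In a Euclidean space
all the analogous quantities depend only on the mean of $\mu$, so any further information
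is due to curvature.

The Euclidean factor of $\bP_m$ causes an obvious loss. Put $\hat A:=A/(\det A)^{1/m}$,
and let $\hat\mu$ be the law of $\hat A$ under $\mu$. The map
$A\mapsto(m^{-1/2}\log\det A,\hat A)$ is an isometry onto a Riemannian product, on which
$\#_t$ and $G$ act factorwise.

\begin{definition}\label{D:main}
Two measures $\mu,\nu\in\cP^1(\bP_m)$ \emph{agree up to scalars} if $\hat\mu=\hat\nu$ and
$\int\log\det A\,d\mu=\int\log\det A\,d\nu$. They are \emph{interchangeable}, written
$\mu\sim\nu$, if
$$
G(s\mu+(1-s)\omega)=G(s\nu+(1-s)\omega),\qquad s\in[0,1],\ \ \omega\in\cP^1(\bP_m).
$$
\end{definition}

By the product structure, agreement up to scalars is preserved by the flows and implies
interchangeability. It is therefore the strongest conclusion one can hope for.

We identify vectors in $\bR^m$ with diagonal matrices and write $|\cdot|$ for the Euclidean
norm. Each $A\in\bP_m$ has a unique factorization
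\begin{equation}\label{Cholesky}
A=R^*e^{p(A)}R,\qquad p(A)\in\bR^m,
\end{equation}
with $R$ upper triangular with unit diagonal. The numbers $e^{p_j(A)}$ are the
\emph{Cholesky pivots} of $A$. Weyl's majorization between the eigenvalues and the singular
values of $e^{p(A)/2}R$ shows that
$$
D(A):=d^2(I,A)-|p(A)|^2\ge0.
$$
For $U$ in the unitary group $U(m)$ define
$$
P_\mu(U):=\int p(U^*AU)\,d\mu(A),\qquad D_\mu(U):=\int D(U^*AU)\,d\mu(A).
$$
The function $P_\mu$ is continuous. We will see that a first moment suffices to make
$D_\mu$ integrable for the Haar probability measure $dU$. Our first theorem says exactly
what the velocities retain.

\begin{theorem}\label{T:velocity}
For $\mu,\nu\in\cP^1(\bP_m)$ the following are equivalent:
\begin{itemize}
\item[(i)] $(\beta_X^\mu)'(0)=(\beta_X^\nu)'(0)$ for all $X\in\bP_m$;
\item[(ii)] $\mu\sim\nu$;
\item[(iii)] $J_\lambda^\mu=J_\lambda^\nu$ for some $\lambda>0$;
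\item[(iv)] $P_\mu=P_\nu$ everywhere and $D_\mu=D_\nu$ almost everywhere on $U(m)$.
\end{itemize}
\end{theorem}

Thus only the mean of the logarithmic pivots and one quadratic statistic of them, in each
orthonormal basis, are visible. This is enough to distinguish finite configurations from
each other, but not from diffuse measures.

\begin{corollary}\label{C:shell}
\textup{(1)} Two measures $\mu,\nu\in\cP^1(\bP_m)$ invariant under unitary conjugation are
interchangeable if and only if the vectors $\int p\,d\mu$ and $\int p\,d\nu$ in $\bR^m$
are equal.

\textup{(2)} There are $A_1,\dots,A_n\in\bP_m$ such that $\frac1n\sum_j\delta_{A_j}$ is
interchangeable with a probability measure having a compactly supported $C^\infty$ density.

\textup{(3)} Two finitely supported measures are interchangeable if and only if they agree
up to scalars.
\end{corollary}

Part (1) resembles Newton's shell theorem. Part (2) says that there is a smooth density
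which can replace $A_1,\dots,A_n$ in every Cartan barycenter, whatever the other entries
may be. The second theorem shows that the flows expose everything that the velocities miss.

\begin{theorem}\label{T:flow}
Fix $t\in(0,1)$. For $\mu,\nu\in\cP^1(\bP_m)$ the following are equivalent:
\begin{itemize}
\item[(i)] $\mu$ and $\nu$ agree up to scalars;
\item[(ii)] $X\#_t\mu\sim X\#_t\nu$ for all $X\in\bP_m$;
\item[(iii)] $G(Y\#_s(X\#_t\mu))=G(Y\#_s(X\#_t\nu))$ for all $X,Y\in\bP_m$ and $s\in[0,1]$;
\item[(iv)] $\beta_X^{(\mu+\delta_Y)/2}(t)=\beta_X^{(\nu+\delta_Y)/2}(t)$ for all
$X,Y\in\bP_m$.
\end{itemize}
\end{theorem}

By Corollary \ref{C:shell}, this is false at $t=1$. One may also try to do without the
second point $Y$. The problem is then nonlinear in the measure, and we solve it in the
following cases. Here $\mu\otimes I_m$ denotes the law of $A\otimes I_m\in\bP_{m^2}$.

\begin{theorem}\label{T:traj}
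Let $\mu,\nu$ be compactly supported probability measures on $\bP_m$ such that
\begin{equation}\label{same}
\beta_X^\mu(t)=\beta_X^\nu(t),\qquad X\in\bP_m,\ \ t\in[0,1].
\end{equation}
Then, for every $m\times2$ matrix $W$ of rank $2$, the normalized compression
$W^*AW/\tr W^*AW$ has the same law under $\mu$ and $\nu$. Moreover, $\mu$ and $\nu$ agree
up to scalars in each of the following cases:
\begin{itemize}
\item[(a)] $m=2$;
\item[(b)] $\hat\mu$ is purely atomic;
\item[(c)] $\mu\otimes I_m$ and $\nu\otimes I_m$ also satisfy \eqref{same}, on $\bP_{m^2}$.
\end{itemize}
\end{theorem}

In particular, the two measures in Corollary \ref{C:shell}\,(2) have the same initial
velocities but different trajectories.

The closest earlier results known to us concern other kernels. Lyons \cite{Ly} proved that
the mean distance $\int d(\cdot,A)\,d\mu(A)$ determines a measure on a real hyperbolic
space. The matrices of determinant one in $\bP_2$ form a hyperbolic $3$-space, and
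Corollary \ref{C:shell} shows that the mean squared distance behaves quite differently
there. D\'iaz Mart\'inez, M\'emoli and Mio \cite{DMM} recover a measure on a Euclidean
space from a Fr\'echet function localized by a Gaussian kernel. Arnaudon and Li \cite{AL}
study the direct problem for barycenters of measures carried by stochastic flows.

Our main tool is the Gelfand--Naimark formula for spherical functions. Differentiating
spherical functions in the spectral parameter is a familiar way to produce moment functions
(see, e.g., \cite{Vo}). In Section 2 we use it to write $d^2$ exactly as an average of
quadratic expressions in logarithmic pivots. The three theorems are proved in Sections 3--5.

\section{Cholesky pivots and the squared distance}

If $S$ is an invertible upper triangular matrix, then \eqref{Cholesky} gives
\begin{equation}\label{cocycle}
p(S^*AS)=p(A)+p(S^*S).
\end{equation}
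Let $\rho:=(m-1,m-2,\dots,0)$ and $\pi(x):=\prod_{i<j}(x_i-x_j)$. The Gelfand--Naimark
formula (\cite{GN}; see also \cite[Chapter IV, \S5]{He1} and \cite[Proposition 2]{KSMS})
states that, for $s\in\bC^m$ and $h\in\bR^m$ with distinct entries,
\begin{equation}\label{GN}
\frac{\pi(s+\rho)}{\pi(\rho)}\int e^{\<s,\,p(U^*e^hU)\>}\,dU
=\frac{\sum_w\sgn(w)\,e^{\<s+\rho,\,wh\>}}{\sum_w\sgn(w)\,e^{\<\rho,\,wh\>}}.
\end{equation}
Here $w$ runs over the permutations of the coordinates and $\<s,x\>=\sum_js_jx_j$. Put
$$
\kappa:=\nabla\log\pi(\rho),\qquad L(A):=\int p(U^*AU)\,dU,\qquad L_\mu:=\int L\,d\mu.
$$
Explicitly, $\kappa_j=\sum_{i\ne j}1/(i-j)$. Note that $|L(A)|\le d(I,A)$.

\begin{lemma}\label{L:pivot}
For every $A\in\bP_m$,
\begin{equation}\label{square}
d^2(I,A)=\int\Bigl[\,|p(U^*AU)|^2+2\<\kappa,p(U^*AU)\>\Bigr]\,dU.
\end{equation}
If $h_1>\dots>h_m$, then
\begin{equation}\label{L-limit}
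\lim_{r\to\infty}\bigl(L(e^{rh})-rh+\kappa\bigr)=0.
\end{equation}
\end{lemma}

\begin{proof}
By unitary invariance and continuity, it suffices to prove \eqref{square} for $A=e^h$ with
distinct $h_j$. Apply $\sum_j\partial^2/\partial s_j^2$ to \eqref{GN} at $s=0$. Each
exponential in the numerator on the right is an eigenfunction with eigenvalue $|h|^2$, so
the right side gives $|h|^2=d^2(I,A)$. The polynomial $\pi$ is harmonic, since its Laplacian
is antisymmetric and of lower degree. Hence the left side gives the integral in
\eqref{square}.

Taking instead the gradient of \eqref{GN} at $s=0$, with $rh$ in place of $h$, we get
$$
\kappa+L(e^{rh})=\frac{\sum_w\sgn(w)\,e^{r\<\rho,wh\>}\,r\,wh}
{\sum_w\sgn(w)\,e^{r\<\rho,wh\>}}.
$$
For strictly decreasing $h$ we have $\<\rho,wh\><\<\rho,h\>$ unless $w$ is the identity.
This proves \eqref{L-limit}.
\end{proof}

Formula \eqref{square} can be written as $\int D(U^*AU)\,dU=2\<\kappa,L(A)\>$. Consequently,
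\begin{equation}\label{averages}
\int P_\mu(U)\,dU=L_\mu,\qquad\int D_\mu(U)\,dU=2\<\kappa,L_\mu\><\infty
\end{equation}
for every $\mu\in\cP^1(\bP_m)$.

For $X\in\bP_m$ and $U\in U(m)$ write $X^{-1/2}U=Q_X(U)S$, where $Q_X(U)$ is unitary and $S$
is upper triangular with positive diagonal. The map $Q_X$ is a diffeomorphism of $U(m)$,
with inverse $Q_{X^{-1}}$.

\begin{lemma}\label{L:Poisson}
For $\mu\in\cP^1(\bP_m)$ and $X\in\bP_m$, with $Q=Q_X(U)$,
\begin{equation}\label{Poisson}
\psi_\mu(X)=d^2(I,X)+\int\Bigl[2\bigl\<P_\mu(Q),\kappa+p(U^*X^{-1}U)\bigr\>
-D_\mu(Q)\Bigr]\,dU.
\end{equation}
Moreover,
\begin{equation}\label{shell}
\int\psi_\mu(UXU^*)\,dU=d^2(I,X)+2\<L_\mu,L(X^{-1})\>.
\end{equation}
\end{lemma}

\begin{proof}
Set $a:=p(Q^*AQ)$ and $b:=p(U^*X^{-1}U)$. Since $S^*S=U^*X^{-1}U$, \eqref{cocycle} gives
$p(U^*X^{-1/2}AX^{-1/2}U)=a+b$. Applying \eqref{square} to $X^{-1/2}AX^{-1/2}$ and then to
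$X^{-1}$, we obtain
$$
d^2(X,A)=d^2(I,X)+\int\bigl[\,|a|^2+2\<a,\kappa+b\>\bigr]\,dU.
$$
Substitute $|a|^2=d^2(I,A)-D(Q^*AQ)$, subtract $d^2(I,A)$, and integrate with respect to
$\mu$. Both $d^2(X,A)-d^2(I,A)$ and $\<a,\kappa+b\>$ are bounded in modulus by
$C_X(1+d(I,A))$, and $D\ge0$. So the theorems of Fubini and Tonelli give \eqref{Poisson}.

The left side of \eqref{shell} is $\psi_{\mu'}(X)$, where $\mu'$ is the average of the
unitary conjugates of $\mu$. By \eqref{averages}, $P_{\mu'}\equiv L_\mu$ and
$D_{\mu'}\equiv2\<\kappa,L_\mu\>$. Hence \eqref{shell} follows from \eqref{Poisson}.
\end{proof}

\section{Proof of Theorem \ref{T:velocity}}

By \eqref{velocity}, condition (i) says that $V_\mu=V_\nu$. Since
$\psi_\mu(I)=\psi_\nu(I)=0$, it is also equivalent to $\psi_\mu=\psi_\nu$.

The barycenter of $s\mu+(1-s)\omega$ is the unique zero of $sV_\mu+(1-s)V_\omega$, so (i)
implies (ii). Clearly (ii) implies (iii). Assume (iii) and fix $X$. Choose $Y\in\bP_m$ with
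$V_{\delta_Y}(X)=-\lambda V_\mu(X)$. Then $J_\lambda^\nu(Y)=J_\lambda^\mu(Y)=X$, so that
$V_{\delta_Y}(X)=-\lambda V_\nu(X)$. This proves (i). Furthermore, (iv) implies
$\psi_\mu=\psi_\nu$ by \eqref{Poisson}, because $Q_X$ preserves null sets.

It remains to derive (iv) from $\psi_\mu=\psi_\nu$. Fix a strictly decreasing $h\in\bR^m$.
With $B=U^*AU$, we have by \eqref{cocycle}
$$
d^2(Ue^{-rh}U^*,A)=|p(B)+rh|^2+D(e^{rh/2}Be^{rh/2}).
$$
Therefore, for almost every $U$,
$$
\psi_\mu(Ue^{-rh}U^*)=r^2|h|^2+2r\<h,P_\mu(U)\>-D_\mu(U)+\Theta_r(U)
$$
with a remainder $\Theta_r(U)\ge0$. Integrating over $U$ and using \eqref{averages} and
\eqref{shell}, we find
$$
\int\Theta_r(U)\,dU=2\bigl\<L_\mu,L(e^{rh})-rh+\kappa\bigr\>,
$$
which tends to $0$ as $r\to\infty$ by \eqref{L-limit}. The same holds for $\nu$, and hence
$$
2r\<h,P_\mu-P_\nu\>-(D_\mu-D_\nu)\ \longrightarrow\ 0\qquad\text{in }L^1(U(m)).
$$
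Dividing by $r$ shows that $\<h,P_\mu-P_\nu\>=0$ almost everywhere, and then that
$D_\mu=D_\nu$ almost everywhere. The strictly decreasing vectors span $\bR^m$, and
$P_\mu,P_\nu$ are continuous, so (iv) follows. \qed

\begin{remark}
For measures with finite second moment, (iv) has a statistical form: the random vector
$p(U^*AU)$ has the same mean under $\mu$ and $\nu$ for every $U$, and its total variances
under $\mu$ and $\nu$ differ by a constant independent of $U$. Indeed, given $P_\mu=P_\nu$,
the condition on variances says that $D_\mu-D_\nu$ is constant, and \eqref{averages} forces
this constant to vanish.
\end{remark}

We record two facts for later use. The first coordinate of $p(A)$ is $\log A_{11}$, and the
sum of its coordinates is $\log\det A$. Hence $\mu\sim\nu$ implies
\begin{equation}\label{first}
\int\log u^*Au\,d(\mu-\nu)(A)=0\quad(u\ne0),\qquad\int\log\det A\,d(\mu-\nu)(A)=0.
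\end{equation}
Secondly, if $B,B'\in\bP_m$ are not proportional, then
\begin{equation}\label{generic}
\frac{v^*Bv}{u^*Bu}\ne\frac{v^*B'v}{u^*B'u}\qquad\text{for almost all }
(u,v)\in\bC^m\times\bC^m,
\end{equation}
since equality is a nontrivial real polynomial condition.

\begin{proof}[Proof of Corollary \ref{C:shell}]
(1) For unitarily invariant $\mu$ we have $P_\mu\equiv L_\mu=\int p\,d\mu$ and
$D_\mu\equiv2\<\kappa,L_\mu\>$. Apply Theorem \ref{T:velocity}.

(2) Let $\vol$ be the Riemannian volume and $\cB:=\{A:d(I,A)<1\}$. Take a smooth unitarily
invariant probability density $f$ that is positive exactly on $\cB$, and put
$\omega_1:=f\vol$. The mean of a probability measure concentrated on a convex subset of
$\bR^m$ belongs to that subset, so $L_{\omega_1}$ lies in the convex hull of $L(\cB)$. By
(1), there is a finite convex combination $\omega_0$ of the invariant probability measures
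on unitary orbits in $\cB$ such that $\omega_0\sim\omega_1$. Choose $\eps>0$ so that the
closed $\eps$-neighborhood $\Omega$ of the support of $\omega_0$ is contained in $\cB$.

Let $k$ range over the real, smooth, unitarily invariant functions supported in
$\{A:d(I,A)\le\eps\}$. The vectors $(\int k\,d\vol,\int kL\,d\vol)$ form a linear subspace
of $\bR^{m+1}$. Since $L(I)=0$, an approximate identity shows that $(1,0)$ is in its
closure, and hence in the subspace itself. Fix $k$ corresponding to $(1,0)$. By
\eqref{shell} for point masses,
$$
\int d^2(X,A)\,k(A)\,d\vol(A)=d^2(I,X)+c
$$
with $c$ independent of $X$. Applying a congruence, we get
\begin{equation}\label{mean-value}
\int d^2(X,A)\,k(B^{-1/2}AB^{-1/2})\,d\vol(A)=d^2(X,B)+c,\qquad B\in\bP_m.
\end{equation}

Now let $\mu_n$ be uniform measures on finite lists of points of the support of $\omega_0$,
converging weakly to $\omega_0$, and put
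$$
f_n(A):=\int k(B^{-1/2}AB^{-1/2})\,d(\mu_n-\omega_0)(B).
$$
These functions are smooth, vanish outside $\Omega$, and have integral $0$. They are
equicontinuous and tend to $0$ pointwise, hence uniformly. Since $\min_\Omega f>0$, the
measure $\nu:=(f+f_n)\vol$ is a probability measure for large $n$. By \eqref{mean-value},
$\psi_\nu=\psi_{\omega_1}+\psi_{\mu_n}-\psi_{\omega_0}=\psi_{\mu_n}$. Thus $\nu\sim\mu_n$.

(3) Let $\mu\sim\nu$ be finitely supported, and write $\hat\mu-\hat\nu=\sum_jc_j\delta_{B_j}$
with distinct $B_j$ of determinant one. By \eqref{first}, $\sum_jc_j\log u^*B_ju=0$ for all
$u\ne0$. By \eqref{generic} we can choose linearly independent $u,v$ so that the real
quadratic polynomials $x\mapsto(u+xv)^*B_j(u+xv)$ are pairwise non-proportional. They have
no real zeros, so no two of them have a common zero. Differentiating
$\sum_jc_j\log(u+xv)^*B_j(u+xv)=0$ and taking residues gives $c_j=0$ for all $j$. Together
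with \eqref{first}, this shows that $\mu$ and $\nu$ agree up to scalars. The converse was
noted after Definition \ref{D:main}.
\end{proof}

\section{Proof of Theorem \ref{T:flow}}

When $X$ goes to infinity in a suitable direction, the flow pushes $\mu$ onto a family of
commuting matrices. The following lemma makes this precise. For $t\in(0,1)$ and $h\in\bR^m$
put
$$
T_h(A):=e^{(1-t)h/2}\,(e^{-h}\#_tA)\,e^{(1-t)h/2}
=e^{-th/2}(e^{h/2}Ae^{h/2})^te^{-th/2}.
$$
For the factor $R$ in \eqref{Cholesky} put $R_h:=e^{-h/2}Re^{h/2}$. Its $(i,j)$ entry is
$e^{-(h_i-h_j)/2}R_{ij}$.

\begin{lemma}\label{L:infinity}
For every $A\in\bP_m$ we have $d(I,T_h(A))\le t\,d(I,A)$ and
$$
d\bigl(T_h(A),\,R_{(1-t)h}^*\,e^{tp(A)}R_{(1-t)h}\bigr)\le d(I,R_h^*R_h).
$$
\end{lemma}

\begin{proof}
Recall the convexity inequality \cite{Bh}
$$
d(A\#_tB,A'\#_tB')\le(1-t)\,d(A,A')+t\,d(B,B').
$$
It shows that $T_h$ is $t$-Lipschitz. As $T_h(I)=I$, the first estimate follows. Next put
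$B:=e^{h/2}Ae^{h/2}=R_h^*e^{h+p(A)}R_h$. Then
$$
I\#_tB=B^t,\qquad(R_h^*R_h)\#_tB=R_h^*e^{th+tp(A)}R_h,
$$
so these two matrices are at distance at most $d(I,R_h^*R_h)$. Apply the congruence by
$e^{-th/2}$ and use $e^{th/2}R_he^{-th/2}=R_{(1-t)h}$.
\end{proof}

The next lemma is a version for measures of Helgason's injectivity theorem for the
horocycle transform \cite[Chapter II]{He2}. We include a proof, which uses the derivative
principle of random matrix theory \cite{KZ}.

\begin{lemma}\label{L:Radon}
Let $\sigma$ be a finite signed measure on $\bP_m$ whose push-forward by
$A\mapsto p(U^*AU)$ vanishes for every $U\in U(m)$. Then $\sigma=0$.
\end{lemma}

\begin{proof}
By \eqref{cocycle} and the QR decomposition, the push-forward by $A\mapsto p(g^*Ag)$
vanishes for every $g\in GL_m(\bC)$. Let $\cC:=\{h:h_1>\dots>h_m\}$, and let
$h(A)\in\overline\cC$ be the vector of eigenvalues of $\log A$. For
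$\varphi\in C_c^\infty(\cC)$ put $F:=\pi(\rho)^{-1}\pi(\nabla+\rho)\varphi$. Writing
$\varphi$ as a Fourier integral and using \eqref{GN} for purely imaginary $s$, we obtain
$$
\int F(p(U^*e^hU))\,dU=\frac{\varphi(h)}{\prod_{i<j}(1-e^{h_j-h_i})},\qquad h\in\cC.
$$
By continuity, the left side vanishes on the boundary of $\cC$. Since $F$ is bounded,
Fubini's theorem shows that the push-forward of $\sigma$ by $A\mapsto h(g^*Ag)$ vanishes on
$\cC$, for every $g$.

For each $A$, the matrix $g^*Ag$ has simple spectrum for almost every $g$. Hence, for almost
every $g$, this push-forward is concentrated on $\cC$ and so is zero. In particular,
$\int\chi(d(I,g^*Ag))\,d\sigma(A)=0$ for every continuous compactly supported $\chi$ on
$[0,\infty)$. By continuity this holds for all $g$, that is,
$\int\chi(d(X,A))\,d\sigma(A)=0$ for all $X$. Letting $\chi(d(\cdot,\cdot))$ run through an
approximate identity gives $\sigma=0$.
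\end{proof}

\begin{proof}[Proof of Theorem \ref{T:flow}]
The flows preserve agreement up to scalars, so (i) implies (iii). Differentiating (iii) at
$s=0$ and using Theorem \ref{T:velocity} gives (ii). Next,
$$
\beta_X^{(\mu+\delta_Y)/2}(t)=J_1^{X\#_t\mu}(X\#_tY),
$$
and $Y\mapsto X\#_tY$ is a bijection of $\bP_m$. So (ii) and (iv) are equivalent, again by
Theorem \ref{T:velocity}.

Assume (ii) and put $\sigma:=\mu-\nu$. Congruences preserve interchangeability, so
$(T_h)_*\mu\sim(T_h)_*\nu$ for every $h$. Since $\det T_h(A)=(\det A)^t$, \eqref{first} gives
$\int\log\det A\,d\sigma(A)=0$, and also
$$
\int\log u^*T_h(A)u\,d\sigma(A)=0,\qquad\|u\|=1.
$$
Take $h=r\rho$ and let $r\to\infty$. Then $R_h$ and $R_{(1-t)h}$ tend to $I$. By Lemma
\ref{L:infinity}, $T_h(A)\to e^{tp(A)}$ and $|\log u^*T_h(A)u|\le d(I,A)$. By dominated
convergence, and because $\sigma$ has total mass zero,
\begin{equation}\label{flat}
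\int\log\sum_jc_je^{tp_j(A)}\,d\sigma(A)=0,\qquad c_1,\dots,c_m>0.
\end{equation}
Let $y(A)$ be the probability vector with entries $e^{tp_j(A)}/\sum_ie^{tp_i(A)}$. For
$\theta\in\bR^m$ and small real $x$, subtract \eqref{flat} with $c_j=1$ from \eqref{flat}
with $c_j=1+x\theta_j$. This gives
$$
\int\log\bigl(1+x\<\theta,y(A)\>\bigr)\,d\sigma(A)=0.
$$
Expanding in powers of $x$, we see that all moments of the compactly supported measure
$y_*\sigma$ vanish. Hence $y_*\sigma=0$. As $y(A)$ determines $p(\hat A)$, the push-forward
of $\hat\mu-\hat\nu$ by $p$ is zero.

Condition (ii) is unchanged when both measures are conjugated by the same unitary matrix.
So Lemma \ref{L:Radon} applies to $\hat\mu-\hat\nu$, and (i) follows.
\end{proof}

\section{Proof of Theorem \ref{T:traj}}

Throughout this section $\mu,\nu$ are compactly supported and satisfy \eqref{same}, and
$\sigma:=\mu-\nu$. These assumptions are preserved when the same congruence is applied to
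both measures. For $A\in\bP_m$ let $B$ be its upper left $2\times2$ block, and put
$$
z:=\frac{B_{12}}{B_{11}},\qquad q:=\frac{\det B}{B_{11}^2},\qquad
N(w):=\begin{pmatrix}1&w\\0&1\end{pmatrix}\quad(w\in\bC).
$$
Then $B=N(z)^*\diag(e^{p_1(A)},e^{p_2(A)})N(z)$, and $(z,q)$ determines $B$ up to a positive
factor.

\begin{lemma}\label{L:horo}
For every $\eps\in\bR$, the laws of $N(\eps z)^*N(\eps z)$ under $\mu$ and $\nu$ have the
same barycenter $\Gamma(\eps)\in\bP_2$. The function $\Gamma$ is real analytic.
\end{lemma}

\begin{proof}
For $(\eps,t)\in\bR^2$ let $\Gamma_\mu(\eps,t)$ be the barycenter of the law of
$$
N(\eps z)^*\diag(e^{tp_1(A)},e^{tp_2(A)})N(\eps z)
$$
under $\mu$. The squared distance is real analytic, with positive definite Riemannian
Hessian in each variable, and $\mu$ has compact support. By the implicit function theorem,
$\Gamma_\mu$ is real analytic on $\bR^2$, and so is $\Gamma_\nu$.

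Fix $\eps,t\in(0,1)$. By \eqref{same}, $G((T_h)_*\mu)=G((T_h)_*\nu)$ for all $h$. Keep
$e^{-(1-t)(h_1-h_2)/2}=\eps$, and let $h_j-h_{j+1}\to\infty$ for $2\le j<m$. Uniformly on
the supports of $\mu$ and $\nu$,
$$
R_{(1-t)h}\to N(\eps z)\oplus I_{m-2},\qquad R_h\to N(\eps^{1/(1-t)}z)\oplus I_{m-2}.
$$
The map $G$ is $1$-Lipschitz for the $1$-Wasserstein distance \cite{St}, and by the Karcher
equation it acts blockwise on block diagonal matrices. Hence Lemma \ref{L:infinity} yields
$$
d\bigl(\Gamma_\mu(\eps,t),\Gamma_\nu(\eps,t)\bigr)\le C\eps^{1/(1-t)}
$$
with $C$ independent of $\eps$. Therefore
$\partial_\eps^k(\Gamma_\mu-\Gamma_\nu)(0,t)=0$ whenever $t\in(0,1)$ and $1/(1-t)>k$. By
analyticity in $t$, this identity holds for every $k$ at $t=0$. Thus
$\Gamma_\mu(\cdot,0)=\Gamma_\nu(\cdot,0)$.
\end{proof}

Let $\cZ$ be the space of complex polynomials $f$ in $z,\bar z,q$, regarded as functions of
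$A$, such that
$$
\int f(g^*Ag)\,d\sigma(A)=0\qquad\text{for all }g\in GL_m(\bC).
$$

\begin{lemma}\label{L:raise}
The space $\cZ$ is stable under complex conjugation, $\partial_z$ and $\partial_{\bar z}$.
If $k\ge1$ and $|z|^{2k}\in\cZ$, then $q^j|z|^{2(k-j)}\in\cZ$ for $0\le j\le k$, and
$z^{k+1}\bar z^k\in\cZ$.
\end{lemma}

\begin{proof}
Stability under conjugation is clear. Let $E_{ij}$ be the matrix units. Replace $g$ by
$g(I+wE_{12})$ and apply the Wirtinger derivative $\partial_w$ at $w=0$. This shows that
$\cZ$ is stable under $\partial_z$, and hence under $\partial_{\bar z}$. The same operation
with $g(I+wE_{21})$ acts by
$$
B_{11}\mapsto B_{12},\qquad B_{21}\mapsto B_{22},\qquad B_{12}\mapsto0,\qquad
\det B\mapsto0.
$$
So $\cZ$ is also stable under
$$
K:=q\,\partial_{\bar z}-z^2\partial_z-2zq\,\partial_q.
$$
Put $f_j:=q^j|z|^{2(k-j)}$ for $0\le j\le k$, and $f_{k+1}:=0$. Direct computation gives
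\begin{align*}
K\partial_zf_j&=(k-j)\bigl[(k-j)f_{j+1}-(k+j-1)f_j\bigr],\\
Kf_j&=(k-j)\,zf_{j+1}-(k+j)\,zf_j.
\end{align*}
Starting from $f_0\in\cZ$, the first identity gives $f_1,\dots,f_k\in\cZ$. The second one
then gives $zf_k,zf_{k-1},\dots,zf_0\in\cZ$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:traj}]
We will show that $\cZ$ contains every polynomial. Clearly $1\in\cZ$. The matrix
$\Gamma(\eps)$ of Lemma \ref{L:horo} has determinant one, and $\Gamma(0)=I$. So we may write
$$
\Gamma(\eps)=N(\eps\zeta)^*\diag(e^\eta,e^{-\eta})N(\eps\zeta),
$$
where $\zeta=\zeta(\eps)\in\bC$ and $\eta=\eta(\eps)\in\bR$ are real analytic and
$\eta(0)=0$. The Karcher equation, to first order in $\eps$, gives
$\zeta(0)=\int z\,d\mu=\int z\,d\nu$. Since this argument applies after any congruence,
$z,\bar z\in\cZ$.

For $Y,Z\in\bP_2$ of determinant one we have $d^2(Y,Z)=2\phi(\tr Y^{-1}Z-2)$, where
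$$
\phi(y):=\operatorname{arcosh}^2\Bigl(1+\frac y2\Bigr)
=2\sum_{k\ge1}\frac{(-1)^{k-1}y^k}{k^2\binom{2k}{k}}
$$
and the expansion holds for small $y$. In our situation,
$$
\tr\Gamma(\eps)^{-1}N(\eps z)^*N(\eps z)=2\cosh\eta+e^\eta\eps^2|z-\zeta|^2.
$$
Put $F(\eta,y):=\partial_\eta\bigl[\phi(2\cosh\eta-2+e^\eta y)\bigr]$. This function is
analytic near $(0,0)$, and
$$
F(0,y)=y\phi'(y)=\sum_{k\ge1}c_ky^k,\qquad c_k\ne0\ \text{ for all }k\ge1.
$$
The barycenter minimizes the mean squared distance, for $\mu$ as well as for $\nu$.
Differentiating in $\eta$ and subtracting, we obtain
$$
\int F\bigl(\eta(\eps),\eps^2|z-\zeta(\eps)|^2\bigr)\,d\sigma=0.
$$
The coefficient of $\eps^{2k}$ in the integrand is $c_k|z|^{2k}$ plus a linear combination,
with coefficients independent of $A$, of the monomials
\begin{equation}\label{lower}
z^a\bar z^b,\qquad0\le a,b\le k,\quad(a,b)\ne(k,k).
\end{equation}
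The same is true after any congruence. Hence, if all monomials \eqref{lower} belong to
$\cZ$, then so does $|z|^{2k}$. By Lemma \ref{L:raise}, $\cZ$ then contains
$z^{k+1}\bar z^k$, its conjugate and their derivatives, that is, all monomials \eqref{lower}
with $k+1$ in place of $k$. The case $k=1$ was checked above. By induction,
$|z|^{2k}\in\cZ$ for all $k$, and Lemma \ref{L:raise} shows that $\cZ$ contains every
monomial $q^jz^a\bar z^b$.

By the Stone--Weierstrass theorem, $(z,q)$ has the same law under $\mu$ and $\nu$ after any
congruence. Every $W$ of rank $2$ consists of the first two columns of some
$g\in GL_m(\bC)$, so the first assertion of the theorem follows.

Taking $t=1$ in \eqref{same} gives $G(\mu)=G(\nu)$, and hence
$\int\log\det A\,d\sigma(A)=0$. It remains to prove $\hat\mu=\hat\nu$ in the three cases.

(a) Take $W=I_2$.

(b) We argue as in the classical theory of projections of discrete distributions \cite{Hep}.
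Fix $A_0\in\bP_m$ of determinant one. By \eqref{generic} and Fubini's theorem, there is a
$W$ of rank $2$ such that $W^*AW$ is not proportional to $W^*A_0W$ for
$(\hat\mu+\hat\nu)$-almost every $A\ne A_0$. The first assertion then gives
$\hat\mu(\{A_0\})=\hat\nu(\{A_0\})$. Since the atoms of $\hat\mu$ have total mass one,
$\hat\mu=\hat\nu$.

(c) For every non-scalar $H\in\bP_m$ there are linearly independent
$u,v\in\bC^m\otimes\bC^m$ with $u^*(A\otimes I_m)u=\tr A$ and $v^*(A\otimes I_m)v=\tr HA$
for all $A$. By the first assertion on $\bP_{m^2}$, the ratio $\tr HA/\tr A$ has the same
law under $\mu$ and $\nu$. Adding multiples of $I$ extends this to all Hermitian $H$. By
the Cram\'er--Wold theorem $A/\tr A$, and hence $\hat A$, has the same law under both
measures.
\end{proof}

\section{Final remarks and open problems}

(1)\enspace
We have not decided whether \eqref{same} alone implies agreement up to scalars for arbitrary
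measures when $m\ge3$. The proof in Section 5 extracts only the normalized $2\times2$
compressions. It uses compact support both for analyticity and for the moment argument, so
even for $m=2$ the case of general $\mu,\nu\in\cP^1(\bP_2)$ remains open. Theorems
\ref{T:velocity} and \ref{T:flow} have neither restriction.

(2)\enspace
The map $A\mapsto XA^{-1}X$ is an isometry and carries $X\#_t\mu$ to $X\#_{-t}\mu$. Hence
the equivalence of (i) and (ii) in Theorem \ref{T:flow} holds for $0<|t|<1$. It fails for
$t=0$ and, by Corollary \ref{C:shell}, for $t=\pm1$. For $|t|>1$ the matrices $R_{(1-t)h}$
or their analogues for $-t$ no longer converge to $I$, and we do not know for which such
$t$ and which $m$ the equivalence is true.

(3)\enspace
Identity \eqref{square} rests on the closed form \eqref{GN}, which is special to the complex
case. Our theorems apply to measures supported on real symmetric matrices, but the points
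$X$ and $Y$ must still range over complex matrices. It would be interesting to describe the
measures that have the same velocities at all real positive definite $X$.

\end{document}
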